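\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathcal Y}
\newcommand{\JJ}{\mathfrak J}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\tU}{\widetilde U}
\newcommand{\tu}{\widetilde u}
\newcommand{\CV}{\mathsf C(\mathbb V)}
\newcommand{\ip}[2]{(\!(#1,#2)\!)}

\begin{document}
\title[Optimal control of the damped Navier-Stokes-Voigt equations]
{A Short Proof of Optimality Conditions for the\\ 3D Damped Navier-Stokes-Voigt Equations}
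\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of Kumarasamy's theorems on the optimal control of the 3D Navier-Stokes-Voigt equations with damping $|u|^{r-1}u$. The state equation is treated as an ordinary differential equation in a Hilbert space, and all optimality conditions are read off from one identity for the increment of the cost. Neither the control-to-state nor the control-to-costate operator is differentiated. For a periodic domain, $\mathsf H^2$ initial data and a non-empty bounded closed convex set of controls, we obtain an optimal control and the first-order necessary condition for all $r\geq1$. We also obtain a criterion for global optimality for $r=1$ or $r\geq2$, and a second-order sufficient condition for $r=1$ or $r>2$. The last result assumes a positive control cost and defines the critical cone by an integral condition in place of a pointwise one. Two examples show that the original statement needs both corrections. The proofs extend to smooth bounded domains if, in addition, $r\leq5$.
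\end{abstract}
\maketitle

\section{Introduction}

A basic problem of flow control is to bring the vorticity of a fluid close to a target by means of a body force. We consider it for the damped Navier-Stokes-Voigt equations
\begin{equation}\label{nsvd}
\textrm{(NSVD)}\ \left\{
\begin{aligned}
&u_t-\mu\Delta u_t-\nu\Delta u+(u\cdot\nabla)u+\nabla p+\alpha u+\beta|u|^{r-1}u=U\quad\text{in }\Omega_T,\\
&\nabla\cdot u=0\quad\text{in }\Omega_T,\qquad u(\cdot,0)=u_0\quad\text{in }\Omega.
\end{aligned}\right.
\end{equation}
Here $\Omega_T=\Omega\times(0,T)$, $u$ is the velocity, $p$ the pressure and $U$ the control, while $\mu,\nu,\alpha,\beta>0$ and $r\geq1$. The domain $\Omega$ is a three-dimensional periodic box, except in Section \ref{bdd}.

The undamped model is due to Oskolkov \cite{Os}, and Cao, Lunasin and Titi \cite{CLT} proposed it as a regularization of the Navier-Stokes equations. Weak solutions of the damped model were studied in \cite{AT}. On the control side, we mention \cite{Ab,TW} for the Navier-Stokes equations. Anh and Nguyet \cite{AN} obtained first- and second-order conditions for the undamped Voigt model, whose control-to-state operator is of class $C^2$. For $\mu=0$, Mohan \cite{Mo} treated the damped equations in two dimensions. Recently Kinra and Cipriano \cite{KC} derived first-order conditions for $\mu=0$ and $r=3$ in three dimensions, under a restriction on the coefficients, by passing to the limit in intermediate adjoint equations.

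The control problem for \eqref{nsvd} was posed and analyzed by Kumarasamy \cite{Ku}. Given $\kappa,\lambda\geq0$ and a target $u_d$, and writing $u_U$ for the solution of \eqref{nsvd}, it reads
\[
\textrm{(OCP)}\qquad\min_{U\in\Uad}\ \JJ(U):=\frac\kappa2\int_{\Omega_T}|\nabla(u_U-u_d)|^2\,dxdt+\frac\lambda2\int_{\Omega_T}|U|^2\,dxdt .
\]
Since the fields are solenoidal, the gradient may be replaced by the curl. With the spaces of Section \ref{S2}, the admissible set in \cite{Ku} is
\begin{equation}\label{box}
\Uad=\{U\in\mathsf L^2(0,T;\HH):\ U_{\min}\leq U\leq U_{\max}\ \text{a.e. in }\Omega_T\},
\end{equation}
where the bounds belong to $\mathsf L^\infty$ and the inequalities are read componentwise. We allow any non-empty bounded closed convex subset of $\mathsf L^2(\Omega_T)^3$.

There are four main results in \cite{Ku}. For $u_0\in\mathsf H^2\cap\VV$ and $u_d\in\mathsf L^2(0,T;\VV)$, we prove them in the following form.
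\begin{enumerate}
\item[(a)] An optimal control exists for every $r\geq1$ (Theorem \ref{exist}; \cite[Theorem 4.3]{Ku}).
\item[(b)] For every $r\geq1$, it satisfies a variational inequality involving the adjoint state (Theorem \ref{first}; \cite[Theorem 5.5]{Ku}, where $r=1$ or $r\geq2$).
\item[(c)] Let $\lambda>0$, and let $r=1$ or $r>2$. The variational inequality and positivity of the second variation on the critical cone imply local quadratic growth of $\JJ$ (Theorem \ref{second}; \cite[Theorem 6.3]{Ku}, where $r\geq3$).
\item[(d)] Let $r=1$ or $r\geq2$. The variational inequality and a smallness condition on the adjoint state imply global optimality (Theorem \ref{global}; \cite[Theorem 7.1]{Ku}).
\end{enumerate}
Statements (a), (b) and (d) contain the original ones. Statement (c) is a corrected version: \cite[Theorem 6.3]{Ku} allows $\lambda=0$, and it uses a pointwise critical cone although the controls take values in $\HH$. Section \ref{examples} shows that either feature makes the statement false. The pointwise cone does suffice when $\lambda>0$ and the pointwise projection formula of \cite{Ku} holds (Corollary \ref{ptw}).

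The proof has three steps.
\begin{enumerate}
\item[1.] After inverting $I-\mu\Delta$, the state, linearized and adjoint systems are ordinary differential equations in Hilbert spaces. They are solved by Picard iteration.
\item[2.] Gronwall's inequality bounds the difference of two states by the \emph{time primitive} of the difference of the controls. This one estimate gives both Lipschitz continuity and compactness, and (a) follows at once.
\item[3.] An exact formula for $\JJ(U)-\JJ(\tU)$ involves the adjoint state at $\tU$ only. Its linear term gives (b), its quadratic term gives (c), and a lower bound for it gives (d).
\end{enumerate}
In this way we dispense with the Galerkin approximations and the Aubin-Lions argument of \cite{Ku}. We also avoid its longest part, the differentiability of the control-to-state and control-to-costate operators and the Lipschitz bounds for their derivatives. Neither the third derivative of the damping term nor the second-order theorems of \cite{CRT} are needed, and only two energy estimates remain.

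Each device has earlier uses. The first is classical for pseudoparabolic equations \cite{ST} and appears for the inviscid Voigt model in \cite{CLT}. The norm in the second is the relaxation norm of control theory \cite{Ga}, applied to fluids by Agrachev and Sarychev \cite{AS}. The increment formula is the one used for \emph{global} optimality by Ahmad Ali, Deckelnick and Hinze \cite{ADH} and in \cite[Section 7]{Ku}, and our last step towards (d) is theirs. Deriving necessary conditions from such formulas is also an established method; see, for instance, \cite[Sections 2 and 3]{Wa}. The argument by contradiction for (c) is standard \cite{CT}, and the two energy estimates are among those of \cite{Ku}. Our contribution is to show that these devices together replace the rest of the analysis.

Section \ref{S2} fixes the notation and Section \ref{S3} treats the state equation. Sections \ref{S4}--\ref{S7} prove (a)--(d) in turn. Bounded domains, with $r\leq5$, are treated in Section \ref{bdd}.

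\section{Function spaces and basic inequalities}\label{S2}

\subsection{Divergence free spaces}
We write $\|\cdot\|_p$ for the norm of $\mathsf L^p(\Omega)$ and $(\cdot,\cdot)$ for the inner product of $\mathsf L^2(\Omega)$. Let $\HH$, $\VV$ and $\XX$ be the spaces of periodic, divergence free, mean zero vector fields of class $\mathsf L^2$, $\mathsf H^1$ and $\mathsf H^2$, respectively. Define $\mathsf A:\VV\to\VV'$ by $\langle\mathsf Au,v\rangle=(\nabla u,\nabla v)$, so that $\mathsf A=-\Delta$ on $\XX$. We use the norms $\|v\|_\VV=\|\nabla v\|_2$ and $\|v\|_\XX=\|\mathsf Av\|_2$. Fourier series show that the symmetric operator
\[
\mathsf E:=I+\mu\mathsf A
\]
is an isomorphism from $\VV$ onto $\VV'$ and from $\XX$ onto $\HH$. Recall that $\VV\subset\mathsf L^6$ and $\XX\subset\mathsf L^\infty$ continuously, and $\VV\subset\mathsf L^2$ compactly.

As in \cite{Ku}, all equations are tested against $\VV$. Thus a field $g\in\mathsf L^2(\Omega)^3$ in an equation stands for the functional $(g,\cdot)\in\VV'$, or equivalently for its orthogonal projection onto $\HH$.

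The control space $\YY:=\mathsf L^2(\Omega_T)^3$ has norm $\|\cdot\|$ and inner product $\ip{\cdot}{\cdot}$. We abbreviate $\mathsf C([0,T];\VV)$ by $\CV$, and similarly for $\HH$.

\subsection{The nonlinear terms}
Let $\mathsf B(u,v)=(u\cdot\nabla)v$ and $\mathrm b(u,v,w)=\int_\Omega(u\cdot\nabla)v\cdot w\,dx$. Fix $C_0$ such that $\|v\|_4^2\leq C_0\|v\|_\VV^2$ on $\VV$. Since $\mathrm b(u,v,w)=-\mathrm b(u,w,v)$ on $\VV$, H\"older's inequality gives
\begin{equation}\label{B}
\|\mathsf B(u,v)\|_{\VV'}\leq C_0\|u\|_\VV\|v\|_\VV,\qquad
\|\mathsf B(u,v)\|_2\leq\|u\|_4\|\nabla v\|_4\leq C\|u\|_\VV\|v\|_\XX .
\end{equation}

The map $f(a)=|a|^{r-1}a$ on $\mathbb R^3$ is the gradient of $|a|^{r+1}/(r+1)$. It is of class $C^1$, and $f'(a)$ is symmetric with $0\leq f'(a)\leq r|a|^{r-1}I$. It is of class $C^2$ if $r=1$ or $r>2$.

\begin{lemma}\label{taylor}
The remainder $\varrho(a,z):=f(a+z)-f(a)-f'(a)z$ vanishes if $r=1$. With $c_r:=r(r-1)/2$, it satisfies
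\[
|\varrho(a,z)|\leq\begin{cases}C|z|^r,&1<r<2,\\ c_r\max\{|a|,|a+z|\}^{r-2}|z|^2,&r\geq2.\end{cases}
\]
\end{lemma}

\begin{proof}
For $1<r<2$, the map $f'$ is homogeneous of degree $r-1$ and smooth away from $0$. Hence $|f'(a+z)-f'(a)|\leq C|z|^{r-1}$: bound the two terms separately if $|a|\leq2|z|$, and use the mean value theorem otherwise. Integration gives the first bound.

For $r\geq2$, unit vectors $a,z$ and $c=a\cdot z$, we have
\[
f''(a)[z,z]=(r-1)\big\{(r-2)c^2a+[(1-c^2)a+2cz]\big\}.
\]
The vector in square brackets has squared length $4-3(1-c^2)^2\leq4$. By homogeneity, $|f''(a)[z,z]|\leq r(r-1)|a|^{r-2}|z|^2$ for all $a\neq0$ and all $z$. Taylor's formula gives the second bound, first for segments that avoid $0$ and then in general by continuity.
\end{proof}

For $u,y\in\XX$ and $w\in\VV$, set
\begin{align}
\mathsf N(u)&:=\nu\mathsf Au+\alpha u+\mathsf B(u,u)+\beta f(u),\notag\\
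\mathsf N'(u)w&:=\nu\mathsf Aw+\alpha w+\mathsf B(w,u)+\mathsf B(u,w)+\beta f'(u)w,\notag\\
\mathsf R(u,y)&:=\mathsf N(u+y)-\mathsf N(u)-\mathsf N'(u)y=\mathsf B(y,y)+\beta\varrho(u,y).\label{R}
\end{align}
Let $\sigma=r$ if $1<r<2$, and $\sigma=2$ otherwise. In all cases $\sigma>1$.

\begin{lemma}\label{N}
The map $\mathsf N':\XX\to\mathcal L(\VV,\VV')$ is continuous. For $u,y$ in a bounded subset of $\XX$,
\begin{gather}
\|\mathsf N(u+y)-\mathsf N(u)\|_\HH\leq C\|y\|_\XX,\label{N1}\\
\|\mathsf N(u+y)-\mathsf N(u)\|_{\VV'}\leq C\|y\|_\VV,\qquad\|\mathsf R(u,y)\|_{\VV'}\leq C\|y\|_\VV^\sigma.\label{N2}
\end{gather}
\end{lemma}

\begin{proof}
The convective terms are covered by \eqref{B}. Since $\XX\subset\mathsf L^\infty$, the map $u\mapsto f'(u)$ is continuous from $\XX$ to $\mathsf L^\infty$. For the same reason, $|f(u+y)-f(u)|\leq C|y|$ and $|\varrho(u,y)|\leq C|y|^\sigma$ pointwise. Finally, $\||y|^\sigma\|_2\leq C\|y\|_\VV^\sigma$ because $2\sigma\leq4$.
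\end{proof}

\section{Well-posedness of the state equation}\label{S3}

The following assumption is in force until Section \ref{bdd}.

\begin{assumption}\label{ass}
The domain $\Omega$ is periodic, $r\geq1$, $\kappa,\lambda\geq0$, $u_0\in\XX$ and $u_d\in\mathsf L^2(0,T;\VV)$. The set $\Uad\subset\YY$ is non-empty, bounded, closed and convex.
\end{assumption}

\begin{definition}[Strong Solution]
A strong solution of \eqref{nsvd} is a function $u\in\mathsf H^1(0,T;\XX)$ such that
\begin{equation}\label{ode}
\mathsf Eu_t+\mathsf N(u)=U\quad\text{a.e. in }(0,T),\qquad u(0)=u_0.
\end{equation}
\end{definition}

Such a function is bounded on $\Omega_T$, so the further requirement $u\in\mathsf L^\infty(0,T;\mathsf L^{r+1})$ of \cite{Ku} is automatic.

\begin{theorem}[Existence and Uniqueness]\label{wp}
For every $U\in\YY$ there is a unique strong solution $u_U$. The map $U\mapsto u_U$ sends bounded subsets of $\YY$ to bounded subsets of $\mathsf C([0,T];\XX)$.
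\end{theorem}

\begin{proof}
Let $\|v_0\|_\XX\leq K$. By \eqref{N1}, the map
\[
u\mapsto v_0+\int_{t_0}^t\mathsf E^{-1}\big(U-\mathsf N(u)\big)\,ds
\]
is a contraction of the closed ball of radius $K+1$ in $\mathsf C([t_0,t_0+\tau];\XX)$, for some $\tau>0$ that depends on $v_0,U,t_0$ only through $K$ and $\|U\|$. Its fixed point is of class $\mathsf H^1$ in time. This gives uniqueness and local existence, and it remains to bound $\|u(t)\|_\XX$ a priori.

The equation holds in $\HH$, so we may test it with $u$ and with $\mathsf Au$. We have $\mathrm b(u,u,u)=0$, $(f(u),u)\geq0$ and, by periodicity, $(f(u),\mathsf Au)=\sum_j(f'(u)\partial_ju,\partial_ju)\geq0$. Dropping non-negative terms and using \eqref{B}, we find
\begin{align}
\frac12\frac d{dt}\big(\|u\|_2^2+\mu\|u\|_\VV^2\big)&\leq\|U\|_2\|u\|_2,\label{e1}\\
\frac12\frac d{dt}\big(\|u\|_\VV^2+\mu\|u\|_\XX^2\big)&\leq\|U\|_2\|u\|_\XX+C\|u\|_\VV\|u\|_\XX^2.\label{e2}
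\end{align}
By Gronwall's inequality, \eqref{e1} bounds $\|u(t)\|_\VV$ in terms of the data and $\|U\|$. Then \eqref{e2} bounds $\|u(t)\|_\XX$ in the same way.
\end{proof}

For $g\in\mathsf L^2(0,T;\VV')$, define the \emph{relaxation norm}
\[
[g]:=\max_{0\leq t\leq T}\Big\|\int_0^tg(s)\,ds\Big\|_{\VV'} .
\]

\begin{lemma}[Stability]\label{stab}
\begin{enumerate}
\item[(i)] Let $y\in\mathsf H^1(0,T;\VV)$ satisfy $y(0)=0$ and $\|\mathsf Ey_t-g\|_{\VV'}\leq K\|y\|_\VV$ a.e. Then $\|y\|_{\CV}\leq\mu^{-1}e^{KT/\mu}[g]$.
\item[(ii)] We have $[h]\leq C\|h\|$ on $\YY$, and $[h_k]\to0$ whenever $h_k\rightharpoonup0$ in $\YY$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integration gives $\mu\|y(t)\|_\VV\leq\|\mathsf Ey(t)\|_{\VV'}\leq[g]+K\int_0^t\|y\|_\VV\,ds$, and (i) follows from Gronwall's inequality.

The bound in (ii) is the Cauchy-Schwarz inequality. If $h_k\rightharpoonup0$, then for each $t$ the primitives $\int_0^th_k\,ds$ tend to $0$ weakly in $\mathsf L^2(\Omega)^3$, hence strongly in $\VV'$ by compactness. They are uniformly $\frac12$-H\"older continuous in $t$, so the convergence is uniform.
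\end{proof}

By \eqref{N2} and Theorem \ref{wp}, part (i) applies to the difference of two states. Thus, for $U,\tU$ in a bounded subset of $\YY$,
\begin{equation}\label{lip}
\|u_U-u_{\tU}\|_{\CV}\leq C[U-\tU]\leq C\|U-\tU\|.
\end{equation}

\section{Existence of an optimal control}\label{S4}

\begin{theorem}[Existence of an Optimal Pair]\label{exist}
Under Assumption \ref{ass}, the functional $\JJ$ attains its minimum on $\Uad$.
\end{theorem}

\begin{proof}
Since $\Uad$ is bounded, closed and convex, some minimizing sequence $U_k$ converges weakly to an element $\tU\in\Uad$. By \eqref{lip} and Lemma \ref{stab}(ii), $u_{U_k}\to u_{\tU}$ in $\CV$. Moreover, $\|\tU\|\leq\liminf\|U_k\|$. Hence $\JJ(\tU)\leq\liminf\JJ(U_k)$.
\end{proof}

\section{First-order necessary optimality conditions}\label{S5}

\subsection{Linearized and adjoint systems}
Fix $\tU\in\YY$, and put $\tu=u_{\tU}$ and $\mathsf L(t)=\mathsf N'(\tu(t))$. Define $\mathsf L^*(t):\VV\to\VV'$ by $\langle\mathsf L^*\phi,v\rangle=\langle\mathsf Lv,\phi\rangle$. For $g_1,g_2\in\mathsf L^2(0,T;\VV')$, consider
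\[
\mathsf Ew_t+\mathsf Lw=g_1,\quad w(0)=0,\qquad\text{and}\qquad-\mathsf E\phi_t+\mathsf L^*\phi=g_2,\quad\phi(T)=0.
\]
After applying $\mathsf E^{-1}$, these are linear differential equations in $\VV$. By Lemma \ref{N}, their coefficients are bounded operators that depend continuously on $t$. Picard iteration therefore gives unique solutions $w=:\mathsf Sg_1$ and $\phi=:\mathsf S^*g_2$ in $\mathsf H^1(0,T;\VV)$. Lemma \ref{stab}(i) and integration of $\frac d{dt}\langle\mathsf Ew,\phi\rangle=\langle g_1,\phi\rangle-\langle g_2,w\rangle$ give
\begin{equation}\label{dual}
\|\mathsf Sg_1\|_{\CV}\leq C[g_1],\qquad\int_0^T\langle g_2,\mathsf Sg_1\rangle\,dt=\int_0^T\langle g_1,\mathsf S^*g_2\rangle\,dt.
\end{equation}

The \emph{adjoint state} of $\tU$ is $\varphi:=\mathsf S^*\big(\kappa\mathsf A(\tu-u_d)\big)$. Note that
\[
\langle\mathsf L^*\varphi,v\rangle=\nu(\nabla\varphi,\nabla v)+\alpha(\varphi,v)+\mathrm b(v,\tu,\varphi)-\mathrm b(\tu,\varphi,v)+\beta(f'(\tu)\varphi,v),
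\]
and that $\mathsf E\varphi(T)=0$ is equivalent to $\varphi(T)=0$. So $\varphi$ is precisely the unique weak solution in $\mathsf H^1(0,T;\VV)$ of
\begin{equation}\label{adj}
\left\{\begin{aligned}
&-\varphi_t+\mu\Delta\varphi_t-\nu\Delta\varphi+(\nabla\tu)^T\varphi-(\tu\cdot\nabla)\varphi\\
&\hspace{1in}+\alpha\varphi+\beta f'(\tu)\varphi+\nabla\psi=-\kappa\Delta(\tu-u_d),\\
&\nabla\cdot\varphi=0,\qquad\varphi(T)-\mu\Delta\varphi(T)=0.
\end{aligned}\right.
\end{equation}
From now on we write $d:=\varphi+\lambda\tU$.

\subsection{The increment formula and the variational inequality}

\begin{lemma}[Increment Formula]
For $h\in\YY$ and $y=u_{\tU+h}-\tu$, we have
\begin{equation}\label{inc}
\JJ(\tU+h)-\JJ(\tU)=\ip{d}{h}+\frac\lambda2\|h\|^2+\int_0^T\Big(\frac\kappa2\|y\|_\VV^2-\langle\mathsf R(\tu,y),\varphi\rangle\Big)dt.
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the two state equations gives
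\begin{equation}\label{y}
y=\mathsf S\big(h-\mathsf R(\tu,y)\big).
\end{equation}
Hence $\kappa\int_0^T(\nabla(\tu-u_d),\nabla y)\,dt=\int_0^T\langle h-\mathsf R(\tu,y),\varphi\rangle\,dt$ by \eqref{dual}. Expand the two squares in $\JJ(\tU+h)$ and insert this identity.
\end{proof}

\begin{theorem}[First-Order Conditions]\label{first}
Let Assumption \ref{ass} hold. For every $\tU\in\YY$, the system \eqref{adj} has a unique weak solution $\varphi\in\mathsf H^1(0,T;\VV)$, and $\JJ$ is Fr\'echet differentiable at $\tU$ with gradient $\varphi+\lambda\tU$. If $\tU$ is a local minimizer of $\JJ$ on $\Uad$, then
\begin{equation}\label{vi}
\JJ'(\tU)(U-\tU)=\int_{\Omega_T}(\varphi+\lambda\tU)\cdot(U-\tU)\,dxdt\geq0\qquad\text{for all }U\in\Uad.
\end{equation}
\end{theorem}

\begin{proof}
The first assertion was proved above. By \eqref{N2} and \eqref{lip}, the right-hand side of \eqref{inc} equals $\ip{d}{h}+O(\|h\|^\sigma)$ as $h\to0$. Since $\sigma>1$, this is the second assertion. For \eqref{vi}, take $h=s(U-\tU)$, divide by $s$ and let $s\downarrow0$.
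\end{proof}

\section{Second-order sufficient optimality conditions}\label{S6}

In this section $r=1$ or $r>2$, so that $f\in C^2$ and $\sigma=2$.

\subsection{The second variation}
For $h\in\YY$ and $w=\mathsf Sh$, define
\begin{gather*}
q(h):=\int_0^T\Big(\kappa\|w\|_\VV^2-2\mathrm b(w,w,\varphi)-\beta\big(f''(\tu)[w,w],\varphi\big)\Big)dt,\\
\JJ''(\tU)[h,h]:=\lambda\|h\|^2+q(h).
\end{gather*}
The case $h_k=h$ of the next lemma justifies the notation.

\begin{lemma}\label{expand}
If $0<s_k\to0$ and $h_k\rightharpoonup h$ in $\YY$, then
\[
\JJ(\tU+s_kh_k)-\JJ(\tU)=s_k\ip{d}{h_k}+\frac{s_k^2}2\big(\lambda\|h_k\|^2+q(h)\big)+o(s_k^2).
\]
\end{lemma}

\begin{proof}
Let $y_k=u_{\tU+s_kh_k}-\tu$ and $w_k=y_k/s_k$. By \eqref{lip} and \eqref{N2}, $\|y_k\|_{\CV}=O(s_k)$ and $[\mathsf R(\tu,y_k)]=O(s_k^2)$. So \eqref{y}, \eqref{dual} and Lemma \ref{stab}(ii) give
\[
\|w_k-w\|_{\CV}\leq C[h_k-h]+O(s_k)\to0.
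\]
By \eqref{R} and Taylor's formula, the integral in \eqref{inc} equals
\[
s_k^2\int_0^T\Big(\frac\kappa2\|w_k\|_\VV^2-\mathrm b(w_k,w_k,\varphi)-\beta\big(F_k[w_k,w_k],\varphi\big)\Big)dt,
\]
where $F_k:=\int_0^1(1-\theta)f''(\tu+\theta y_k)\,d\theta$. The $y_k$ are uniformly bounded by Theorem \ref{wp} and tend to $0$ in measure. Therefore
\begin{equation}\label{Fk}
F_k\to\tfrac12f''(\tu)\quad\text{in }\mathsf L^2(\Omega_T).
\end{equation}
By \eqref{B} and H\"older's inequality with exponents $2,6,6,6$, the last time integral tends to $q(h)/2$.
\end{proof}

\begin{remark}
In \cite{Ku} the second variation is written as $\lambda\|h\|^2+\ip{\varphi'[h]}{h}$, where $\varphi'[h]=\mathsf S^*g$ and
\[
\langle g,v\rangle=\kappa(\nabla w,\nabla v)-\mathrm b(v,w,\varphi)+\mathrm b(w,\varphi,v)-\beta\big(f''(\tu)[w,\varphi],v\big).
\]
The two expressions agree. Indeed, $f''(a)[z_1,z_2]\cdot z_3$ is symmetric in $z_1,z_2,z_3$ because $f$ is a gradient. Hence \eqref{dual} gives $\ip{\varphi'[h]}{h}=\int_0^T\langle g,w\rangle\,dt=q(h)$.
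\end{remark}

\subsection{Local optimality}

\begin{definition}[Critical Cone]\label{cone}
For $\tU\in\Uad$, let $\mathcal T(\tU)$ be the closure in $\YY$ of the convex cone $\{s(U-\tU):s\geq0,\ U\in\Uad\}$. The critical cone is
\[
\mathcal C(\tU):=\{h\in\mathcal T(\tU):\ip{d}{h}=0\}.
\]
\end{definition}

\begin{theorem}[Second-Order Conditions]\label{second}
Let Assumption \ref{ass} hold with $\lambda>0$, and let $r=1$ or $r>2$. Suppose that $\tU\in\Uad$ satisfies \eqref{vi} and that $\JJ''(\tU)[h,h]>0$ for all $h\in\mathcal C(\tU)\setminus\{0\}$. Then there are $\theta,\delta>0$ such that
\[
\JJ(U)\geq\JJ(\tU)+\frac\theta2\|U-\tU\|^2\qquad\text{for all }U\in\Uad\text{ with }\|U-\tU\|<\delta.
\]
\end{theorem}

\begin{proof}
Otherwise there are controls $\tU+s_kh_k\in\Uad$ with $0<s_k\to0$, $\|h_k\|=1$ and $\JJ(\tU+s_kh_k)-\JJ(\tU)\leq s_k^2/k$. Along a subsequence, $h_k\rightharpoonup h$ with $\|h\|\leq1$. We have $h\in\mathcal T(\tU)$, since this cone is closed and convex. Lemma \ref{expand} gives
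\[
\frac2{s_k}\ip{d}{h_k}+\lambda+q(h)\leq o(1).
\]
The first term is non-negative by \eqref{vi}. It follows that $\ip{d}{h_k}=O(s_k)$, so $h\in\mathcal C(\tU)$. It also follows that $q(h)\leq-\lambda<0$, so $h\neq0$. But $\JJ''(\tU)[h,h]\leq\lambda+q(h)\leq0$, a contradiction.
\end{proof}

For the box \eqref{box}, the cone used in \cite{Ku}, read componentwise, is the set $\mathcal C_{pt}(\tU)$ of all $h\in\mathsf L^2(0,T;\HH)$ such that, a.e. and for $i=1,2,3$,
\[
h_i\geq0\ \text{ if }\tU_i=U_{\min,i},\qquad h_i\leq0\ \text{ if }\tU_i=U_{\max,i},\qquad h_i=0\ \text{ if }d_i\neq0 .
\]

\begin{corollary}\label{ptw}
Let $\lambda>0$, let $\Uad$ be given by \eqref{box}, and suppose that $\tU$ satisfies the componentwise projection formula
\begin{equation}\label{proj}
\tU=\min\{U_{\max},\max\{U_{\min},-\varphi/\lambda\}\}\quad\text{a.e. in }\Omega_T.
\end{equation}
Then Theorem \ref{second} holds with $\mathcal C_{pt}(\tU)$ in place of $\mathcal C(\tU)$. The same is true if $\mathsf L^2(0,T;\HH)$ is replaced by $\YY$ in \eqref{box} and in $\mathcal C_{pt}(\tU)$, and in that case \eqref{proj} follows from \eqref{vi}.
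\end{corollary}

\begin{proof}
Every $h\in\mathcal T(\tU)$ lies in the same closed subspace as the controls and obeys the two sign conditions. By \eqref{proj}, $\tU_i=U_{\min,i}$ where $d_i>0$, and $\tU_i=U_{\max,i}$ where $d_i<0$. Thus $d_ih_i\geq0$, and $\ip{d}{h}=0$ forces $d_ih_i=0$ a.e. This proves $\mathcal C(\tU)\subset\mathcal C_{pt}(\tU)$. Finally, \eqref{vi} says that $\tU$ is the point of $\Uad$ nearest to $-\varphi/\lambda$. For a box in $\YY$, this point is given by \eqref{proj}.
\end{proof}

\subsection{Necessity of the two corrections}\label{examples}
The following examples are not used in any proof. In both, the period is $2\pi$, $r=3$, $\mu=\nu=\alpha=\beta=\kappa=1$, $u_0=0$, $\tU=0$, and $\Uad$ has the form \eqref{box}. Then $\tu=0$, $\mathsf L=\mathsf E$ and $f''(\tu)=0$.

\begin{example}[The condition $\lambda>0$]
Let $\lambda=0$, $u_d=0$ and $U_{\max}=-U_{\min}=(1,1,1)$. Then $\varphi=0$, so \eqref{vi} holds, and $\JJ''(0)[h,h]=\int_0^T\|\mathsf Sh\|_\VV^2\,dt>0$ for all non-zero $h\in\mathsf L^2(0,T;\HH)$. For any $0<\varepsilon\leq1$, the admissible controls $U_k=(\varepsilon\sin kx_2,0,0)$ have the same positive norm and tend weakly to $0$. By \eqref{lip} and Lemma \ref{stab}(ii), $\JJ(U_k)\to\JJ(0)$. So quadratic growth fails in every neighborhood of $0$.
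\end{example}

\begin{example}[The critical cone]
Let $\lambda=1$, let $I$ be the arc $(0,1)$ of $\mathbb R/2\pi\mathbb Z$, and let
\[
U_{\max}=-U_{\min}=(\mathbf 1_{\{x_2\notin I\}},\,0,\,\mathbf 1_{\{x_1\notin I\}}).
\]
Choose smooth periodic functions $G$ and $\chi$ of mean zero, with $G(s)=e^s$ on $I$, $\chi=1$ off $I$, and $\chi\leq1$ everywhere. For $m>0$, the field
\[
\varphi=(T-t)\big(\chi(x_2),\ 0,\ \chi(x_1)+m(1-\chi(x_1))G(x_2)\big)
\]
takes values in $\VV$. It is the adjoint state for the target $u_d=\mathsf A^{-1}\mathsf E(\varphi_t-\varphi)$.

Wherever $U_{\min,i}<U_{\max,i}$, we have $d_i=\varphi_i=T-t\neq0$. Hence $\mathcal C_{pt}(0)=\{0\}$. Moreover, admissible controls have mean zero, so $\ip{d}{U}=\int_{\Omega_T}(T-t)(U_1+U_3)\,dxdt=0$ on $\Uad$. Thus all hypotheses of \cite[Theorem 6.3]{Ku} hold.

Now $g=G-G''$ has mean zero and vanishes on $I$. So for $h=(g(x_2),0,g(x_1))$, the control $sh$ is admissible for small $s>0$. We have $w=\mathsf Sh=(1-e^{-t})(G(x_2),0,G(x_1))$ and
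\[
\mathrm b(w,w,\varphi)=2\pi m\,(T-t)(1-e^{-t})^2\int_0^{2\pi}G^2\,ds\int_I(1-\chi)e^s\,ds .
\]
Both integrals are positive, and $h$ and $w$ do not depend on $m$. Hence $\JJ''(0)[h,h]<0$ for large $m$. By Lemma \ref{expand}, $\tU=0$ is not a local minimizer.
\end{example}

\section{Global optimality conditions}\label{S7}

\subsection{Periodic domain}
By Theorem \ref{wp}, $M:=\sup_{U\in\Uad}\|u_U\|_{\mathsf L^\infty(\Omega_T)}$ is finite. Set
\begin{equation}\label{Gamma}
\Gamma:=C_0\big(\|\varphi\|_{\CV}+\beta c_rM^{r-2}\|\varphi\|_{\mathsf C(\HH)}\big),
\end{equation}
where $c_rM^{r-2}$ means $0$ for $r=1$ and $1$ for $r=2$.

\begin{theorem}[Global Optimality]\label{global}
Let Assumption \ref{ass} hold with $r=1$ or $r\geq2$. If $\tU\in\Uad$ satisfies \eqref{vi} and $\Gamma\leq\kappa/2$, then $\tU$ minimizes $\JJ$ on $\Uad$. It is the only minimizer if $\lambda>0$, or if $\Gamma<\kappa/2$ and $\Uad\subset\mathsf L^2(0,T;\HH)$.
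\end{theorem}

\begin{proof}
Let $U\in\Uad$ and $y=u_U-\tu$. By \eqref{R}, \eqref{B} and Lemma \ref{taylor},
\begin{equation}\label{RG}
|\langle\mathsf R(\tu,y),\varphi\rangle|\leq C_0\|y\|_\VV^2\|\varphi\|_\VV+\beta c_rM^{r-2}\|y\|_4^2\|\varphi\|_2\leq\Gamma\|y\|_\VV^2 .
\end{equation}
So \eqref{inc} and \eqref{vi} give
\[
\JJ(U)-\JJ(\tU)\geq\frac\lambda2\|U-\tU\|^2+\Big(\frac\kappa2-\Gamma\Big)\int_0^T\|y\|_\VV^2\,dt.
\]
All assertions follow, since for $\HH$-valued controls $y=0$ implies $U=\tU$ by \eqref{ode}.
\end{proof}

\begin{remark}
For $r=1$, the condition $\Gamma\leq\kappa/2$ is that of \cite[Theorem 7.1]{Ku}. For $r=2$, it has the factor $1$ in place of $4$. For $r>2$, the condition in \cite{Ku} has the form \eqref{Gamma}, with an upper bound for $M$ and an unspecified constant from the Taylor remainder. Our $c_r$ is the least possible constant in Lemma \ref{taylor}, as one sees by letting $z\to0$ parallel to $a$.
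\end{remark}

\subsection{The results in a bounded domain}\label{bdd}
Now let $\Omega\subset\mathbb R^3$ be a smooth bounded domain, with $u=0$ on $\partial\Omega$. Let $\HH$ and $\VV$ be the closures of the solenoidal test fields in $\mathsf L^2$ and $\mathsf H_0^1$. Then $\mathsf E:\VV\to\VV'$ is an isomorphism by the Lax-Milgram lemma. For $2<r\leq5$, put $p=12(r+1)/(17-r)$, so that $p\leq6$. Fix $C_1$ such that $\|v\|_p^2\|w\|_6\leq C_1\|v\|_\VV^2\|w\|_\VV$ on $\VV$.

\begin{theorem}[Bounded Domain]
Let $1\leq r\leq5$ and $u_0\in\VV$, and let $\kappa,\lambda,u_d,\Uad$ be as in Assumption \ref{ass}. Then \eqref{ode} has a unique solution $u_U\in\mathsf H^1(0,T;\VV)$ for every $U\in\YY$. Theorems \ref{exist}, \ref{first}, \ref{second} and \ref{global} remain true, each with its own restrictions on $r$ and $\lambda$, provided that for $2<r\leq5$ we replace \eqref{Gamma} by
\[
\Gamma:=\big(C_0+2\beta c_rC_1M_1^{r-2}\big)\|\varphi\|_{\CV},\qquad M_1:=\sup_{U\in\Uad}\max_{0\leq t\leq T}\|u_U(t)\|_{r+1}<\infty.
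\]
\end{theorem}

\begin{proof}
Take $\XX=\VV$. Periodicity and boundedness of the states were used only in Lemma \ref{N}, Theorem \ref{wp}, \eqref{Fk} and \eqref{RG}, which we check in turn. Recall that a continuous function of growth $O(1+|a|^k)$, $1\leq k\leq6$, acts continuously from $\mathsf L^6$ to $\mathsf L^{6/k}$ on a set of finite measure, and preserves bounded sets.

Since $|f'(a)|\leq C(1+|a|^4)$, H\"older's inequality with exponents $\frac32,6,6$ shows that $\mathsf N':\VV\to\mathcal L(\VV,\VV')$ is continuous and bounded on bounded sets. Integration along a segment gives the first estimate in \eqref{N2}. The second is unchanged for $r<2$. For $r\geq2$ it follows from Lemma \ref{taylor} and H\"older's inequality with exponents $2,6,6,6$, because $r-2\leq3$.

In Theorem \ref{wp}, the contraction now takes place in $\VV$ and uses \eqref{N2} in place of \eqref{N1}. The estimate \eqref{e1} alone gives the a priori bound.

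The convergence \eqref{Fk} holds because $|f''(a)|\leq C(1+|a|^3)$ and $y_k\to0$ in $\mathsf L^6(\Omega_T)$.

Finally, \eqref{RG} is unchanged for $r=1,2$. For $2<r\leq5$, Lemma \ref{taylor} and H\"older's inequality with exponents $\frac{r+1}{r-2},p,p,6$ bound its damping term by $2\beta c_rM_1^{r-2}\|y\|_p^2\|\varphi\|_6$.
\end{proof}

This covers the extensions to bounded domains given in \cite[Sections 4, 5.3 and 7]{Ku}, and adds the second-order condition to them.

\end{document}
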